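# Contamination and the Second-Order Agreement of Bayes-Type Estimators with Posterior Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** *For a loss that is three times continuously differentiable in $\theta\in\mathbb R^l$, and under standard regularity conditions, the Bayes-type estimator and the posterior mode differ by $\gamma/n+o(1/n)$. Symmetry, or a matching pair of priors, can make $\gamma$ vanish. We ask when this survives contamination of a fraction $\varepsilon$ of the data, the priors being fixed. If $\gamma=o(\varepsilon^2)$ for all contaminations at all parameter values, then locally on a dense open set the loss has exponential-family form with at most $l(l+3)/2$ sufficient statistics. The bound is sharp. A location loss with bounded gradient has this property only if it is a sum of $l$ cosines. For even location losses, symmetric data and a common prior, $\gamma$ is of order $\varepsilon$, of order $\varepsilon^2$, or zero, and we determine the three classes. With a common prior but no symmetry, we list all location losses with the property for $l\le2$. Finally, we construct non-Gaussian polynomial log-densities, for instance on $\mathbb R^4$, for which Pitman's estimator equals the maximum likelihood estimator in every sample.*

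**Keywords:** Bayes-type estimators, contamination, matching priors, Pitman estimator, characterization theorems.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. random vectors in $\mathbb R^d$ with distribution $F$. Let $\rho(x,\theta)$ be a loss and let $\pi,\tilde\pi$ be priors on $\Theta\subset\mathbb R^l$. We compare the Bayes-type estimator

$$T_n=\frac{\int_\Theta\theta\exp\{-\sum_i\rho(X_i,\theta)\}\pi(\theta)\,d\theta}{\int_\Theta\exp\{-\sum_i\rho(X_i,\theta)\}\pi(\theta)\,d\theta}\tag{1}$$

with the posterior mode

$$\hat\theta_n\in\arg\min_{\theta\in\bar\Theta}\Big\{\sum_i\rho(X_i,\theta)-\ln\tilde\pi(\theta)\Big\}.\tag{2}$$

For $\pi=\tilde\pi$, Kamil (n.d.) gives the coefficient of $n^{-1}$ in $T_n-\hat\theta_n$. The relation goes back to Hanousek & Lachout (1993) and Hanousek (1994), and rests on Laplace's method (Tierney & Kadane, 1986). Kamil observes that the coefficient vanishes for an even location loss and symmetric data. The mode is then a particularly accurate substitute for the integral (1).

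A robust loss, however, is chosen because the data may be contaminated, and contamination need not be symmetric (Hampel et al., 1986). This raises the question studied here. *For which losses does the $n^{-1}$ term remain absent when the data are contaminated?*

We allow two priors because they offer a second way to remove the term. Ghosh & Liu (2011) match the posterior mean with the maximum likelihood estimator. Okudo & Yano (2023) match it with the mode under a second prior, and Yano (2026) gives comparison formulas for general criteria. These matching conditions concern a given model or data distribution. We have not found a treatment that requires them throughout a contamination neighbourhood.

That requirement turns out to be very rigid. It forces an exponential family of bounded dimension, and for location it excludes every non-periodic loss with bounded gradient. It does not force normality or symmetry. For example, Pitman's estimator equals the maximum likelihood estimator in every sample when

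$$\rho(x,\theta)=\eta(\theta-x),\qquad \eta(z_1,z_2)=|z_1|^2+|z_2+\tfrac12z_1^2|^2,\qquad (z_1,z_2)\in\mathbb C^2=\mathbb R^4.\tag{3}$$

Three ideas used below come from elsewhere.

- The passage from a location exponential family to exponential polynomials is classical (Dynkin, 1951; Ferguson, 1962).
- The number $l(l+3)/2$ arises as in Kuiper's (1970) bound for tight immersions, where a height function is determined by its first two derivatives at a point. Our reason for this determination is different.
- Exponentials in nilpotent algebras are used to realize translations as affine maps by Hassett & Tschinkel (1999).

## 2. The Results

We use three groups of conditions.

(a)

(a1) $\Theta$ is bounded, open and connected.

(a2) $\rho$ is measurable in $x$, and of class $C^3$ in $\theta$ on a neighbourhood of $\bar\Theta$.

(a3) $\pi$ and $\tilde\pi$ are positive and $C^1$ on that neighbourhood. They depend neither on the data nor on $n$.

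(b) A distribution $F$ is called *regular* if the following hold.

(b1) The suprema over $\bar\Theta$ of $|\rho(x,\cdot)|$ and of its derivatives up to order three are $F$-integrable.

(b2) The function $h_F=\int\rho(x,\cdot)\,dF(x)$ has a unique minimizer $\theta_F$ on $\bar\Theta$. It lies in $\Theta$, and $H_F=\nabla^2h_F(\theta_F)$ is positive definite.

(c) For the uncontaminated distribution $F_0$, with $\theta_0=\theta_{F_0}$, the vectors $\nabla_\theta\rho(x,\theta_0)$, $x\in\mathbb R^d$, do not all lie in a half-space $\{y:a^Ty\ge0\}$, $a\neq 0$.

Group (a) is assumed throughout, except in the finite-sample part of Theorem 3. Condition (c) holds whenever the score has a nonsingular covariance matrix.

A *location loss* is $\rho(x,\theta)=\eta(\theta-x)$ with $\eta\in C^3(\mathbb R^l)$. For such a loss (c) follows from (b2). Otherwise we would have $a^T\nabla h_{F_0}\ge0$ throughout $\Theta$, which fails at $\theta_0-sa$ for small $s>0$.

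For regular $F$, Lemma 1 below shows that almost surely

$$n(T_n-\hat\theta_n)\to\gamma(F):=H_F^{-1}\Big\{\nabla\ln\frac{\pi}{\tilde\pi}-\frac12\nabla\ln\det\nabla^2h_F\Big\}(\theta_F).\tag{4}$$

Let $F_0$ be regular, let $G$ have finite support, and put $F_\varepsilon=(1-\varepsilon)F_0+\varepsilon G$. This distribution is regular for small $\varepsilon$. For $p=1,2$ we call $(\rho,\pi,\tilde\pi)$ **$p$-stable at $F_0$** if $\gamma(F_\varepsilon)=o(\varepsilon^p)$ as $\varepsilon\downarrow0$, for every such $G$. In particular, $p$-stability holds if $T_n=\hat\theta_n+o_p(n^{-1})$ under all these small contaminations.

**Theorem 1.** *Suppose that for each $\theta\in\Theta$ there is a regular $F_0$ with $\theta_{F_0}=\theta$ at which (c) and 2-stability hold. Then there is a dense open subset of $\Theta$ on each component of which*

$$\rho(x,\theta)=c(x)+\sum_{j=1}^{r}S_j(x)\phi_j(\theta),\qquad r\le\frac{l(l+3)}2.\tag{5}$$

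*If $\rho$ is real analytic in $\theta$, then (5) holds on all of $\Theta$. For a location loss, 2-stability at one regular $F_0$ gives (5) on all of $\mathbb R^l$, and $\eta$ is an exponential polynomial.*

Thus the posterior depends on the sample only through $r$ sums. The bound is attained by $\rho((y,z),\theta)=(y-z^T\theta)^2$ with $\pi=\tilde\pi$.

For a canonical exponential family, $\nabla^2h_F$ does not depend on $F$. The choice $\pi/\tilde\pi=(\det\nabla^2h_F)^{1/2}$ of Okudo & Yano (2023) therefore gives $\gamma\equiv0$. Theorem 1 is a partial converse to this fact.

**Corollary 1.** *Let $\pi,\tilde\pi$ be any priors satisfying (a3), and let $F_0$ be regular.*

*(i) If a location loss with bounded $\nabla\eta$ is 2-stable at $F_0$, then*
$$\eta(t)=c+\sum_{j=1}^l a_j\cos(\lambda_j^Tt+c_j)$$
*with linearly independent $\lambda_1,\dots,\lambda_l$.*

*(ii) If a regression loss $\rho((y,z),\theta)=\eta(y-z^T\theta)$, with $(y,z)\in\mathbb R^{1+l}$ and $\eta\in C^3(\mathbb R)$, is 1-stable at $F_0$, then $\eta$ is quadratic.*

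The losses in (i) are untruncated versions of Andrews' sine loss (see Hampel et al., 1986). Being periodic, they cannot identify a location in all of $\mathbb R^l$. In particular, no pair of priors makes the Cauchy, Welsch or log-cosh loss 2-stable.

The symmetric situation considered by Kamil can be settled completely.

**Theorem 2.** *Consider a location loss with even $\eta$, and let $\pi=\tilde\pi$. Let $F_0$ be regular and symmetric about $\theta_0=\theta_{F_0}$. Choose linear coordinates in which $H_{F_0}=I$, and consider two properties.*

*(H) There is an orthogonal decomposition $\mathbb R^l=E_1\oplus\dots\oplus E_m$ such that $\eta$ is a sum of functions $\eta_j$ on $E_j$ with $\Delta\eta_j=r_j\eta_j+c_j$, where $r_j,c_j$ are constants.*

*(C) In some orthonormal coordinates $\eta(t)=c+\sum_{j=1}^l\eta_j(t_j)$, where each $\eta_j$ is a multiple of $t_j^2$, $\cosh\kappa_jt_j$ or $\cos\kappa_jt_j$.*

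*Exactly one of the following cases occurs.*

*(i) (H) fails. Then $\gamma(F_\varepsilon)/\varepsilon$ has a nonzero limit for some $G$.*

*(ii) (H) holds and (C) fails. Then $\gamma(F_\varepsilon)=O(\varepsilon^2)$ for every $G$, and $\gamma(F_\varepsilon)/\varepsilon^2$ has a nonzero limit for some $G$.*

*(iii) (C) holds. Then $\gamma(F)=0$ for every regular $F$.*

For $l\ge2$, case (ii) contains a robust loss. Let $\sigma$ be the uniform distribution on the unit sphere and take the Bessel loss

$$\eta(t)=1-\int\cos(\kappa\,\omega^Tt)\,d\sigma(\omega),\qquad\kappa>0.$$

For $l=3$ this is $1-\sin(\kappa|t|)/(\kappa|t|)$. It is bounded, has bounded gradient, tends to 1 at infinity, and satisfies $\Delta\eta=\kappa^2(1-\eta)$. For $F_0=N(\theta_0,I)$ we have

$$h_{F_0}(\theta)=1-e^{-\kappa^2/2}\{1-\eta(\theta-\theta_0)\},$$

so $\theta_0$ is the unique minimizer on $\mathbb R^l$. Here (H) holds and (C) fails. Consequently, $o(\varepsilon^2)$ cannot be replaced by $O(\varepsilon^2)$ in Corollary 1(i) or in Theorem 1.

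Without symmetry there are further solutions, and some of them are exact.

**Theorem 3.** *Let $\eta$ be one of the following functions.*

*(i) $\eta(z)=\|e^z-1\|^2$ on a finite-dimensional commutative associative nilpotent complex algebra $\mathfrak m\cong\mathbb R^l$. Here $e^z-1=\sum_{j\ge1}z^j/j!$, and $\|\cdot\|$ is any Hermitian norm.*

*(ii) $\eta(t)=\sum_{j=0}^la_je^{t_j}$, with all $a_j>0$, on the space $\{t\in\mathbb R^{l+1}:\sum_jt_j=0\}$.*

*Take $\rho(x,\theta)=\eta(\theta-x)$, with flat priors on the whole space. Then the mode is unique and $T_n=\hat\theta_n$ for every $n$ and every sample. Under (a) with $\pi=\tilde\pi$, we have $\gamma(F)=0$ for every regular $F$.*

With flat priors, $T_n$ and $\hat\theta_n$ are Pitman's estimator and the maximum likelihood estimator for the density proportional to $e^{-\eta(\theta-x)}$. The algebra with basis $u,u^2$ and $u^3=0$ gives (3).

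In one and two dimensions we can give the full list. Let $\mathcal E_q$ be the space of solutions of $f'''=qf'$ on $\mathbb R$.

**Theorem 4.** *Consider a location loss with $l\le2$. Let $\pi=\tilde\pi$ and let $F_0$ be regular. The following are equivalent.*

*(i) The loss is 2-stable at $F_0$.*

*(ii) $\gamma(F)=0$ for every regular $F$.*

*(iii) For $l=1$, $\eta\in\mathcal E_q$ for some real $q$. For $l=2$, in suitable linear coordinates, $\eta$ has one of the forms*

$$f_1(t_1)+f_2(t_2)\quad(f_j\in\mathcal E_{q_j}),\qquad\qquad c+e^{t_2}f(t_1)+ae^{-2t_2}\quad(f\in\mathcal E_q).\tag{6}$$

For $l\ge3$ we do not classify the 2-stable location losses that are asymmetric and have unbounded gradient; Theorem 1 restricts them and Theorem 3 gives examples. Condition (a2) excludes Huber's loss and the biweight. Nothing here restricts corrections computed from the sample, such as the one-step calibration of Okudo & Yano (2023).

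## 3. Proof of Theorems

We begin with the Laplace expansion in the form we need.

**Lemma 1.** *For regular $F$, (4) holds almost surely.*

*Proof.* Put $h_n=n^{-1}\sum_i\rho(X_i,\cdot)$. By the strong law in $C(\bar\Theta)$, almost surely $h_n$ and its derivatives up to order three converge uniformly to those of $h_F$. We use only this convergence.

Let $M_n$ minimize $h_n$ on $\bar\Theta$ and put $H_n=\nabla^2h_n(M_n)$. Both $M_n$ and $\hat\theta_n$ tend to $\theta_F$. For large $n$,
$$\nabla h_n(\hat\theta_n)-\nabla h_n(M_n)=n^{-1}\nabla\ln\tilde\pi(\hat\theta_n).$$
Hence $n(\hat\theta_n-M_n)\to H_F^{-1}\nabla\ln\tilde\pi(\theta_F)$.

In (1) substitute $\theta=M_n+u/\sqrt n$, and put
$$p_n(u)=\frac{\pi(\theta)}{\pi(M_n)}\exp\{-n(h_n(\theta)-h_n(M_n))\}.$$
For a small fixed $\delta>0$, the region $|u|>\delta\sqrt n$ contributes an exponentially small amount. On the ball $|u|\le\delta\sqrt n$, the function $\sqrt n\,\{p_n(u)-e^{-u^TH_nu/2}\}$ is bounded in absolute value by $C(|u|+|u|^3)e^{-c|u|^2}$. It converges pointwise to
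$$\{u^T\nabla\ln\pi(\theta_F)-\tfrac16\nabla^3h_F(\theta_F)(u,u,u)\}\,e^{-u^TH_Fu/2}.$$
The subtracted Gaussian has zero first moment on the ball. Dominated convergence, the Gaussian moment formulas, and the identity $\partial_v\ln\det\nabla^2h=\operatorname{tr}\{(\nabla^2h)^{-1}\nabla^2\partial_vh\}$ now give
$$n(T_n-M_n)\to H_F^{-1}\{\nabla\ln\pi-\tfrac12\nabla\ln\det\nabla^2h_F\}(\theta_F).$$
Subtracting the two limits proves (4). ∎

Let $V$ be the linear span of the constants and the functions $\rho(x,\cdot)$. Fix a regular $F_0$ satisfying (c), and write $h=h_{F_0}$. Since $\gamma$ transforms as a vector under linear changes of the parameter, we may assume $H_{F_0}=I$. Put

$$N=\{g\in V:\nabla g(\theta_0)=0\},\qquad g''=\nabla^2g(\theta_0),\qquad g''_v=\nabla^2\partial_vg(\theta_0).$$

Consider the following identities, for all $g\in N$ and $v\in\mathbb R^l$:

$$\operatorname{tr}h''_v=2\,\partial_v\ln(\pi/\tilde\pi)(\theta_0),\tag{7}$$

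$$\operatorname{tr}g''_v=\operatorname{tr}(g''h''_v),\tag{8}$$

$$\operatorname{tr}(g''g''_v)=\operatorname{tr}(g''g''h''_v).\tag{9}$$

**Lemma 2.** *1-stability at $F_0$ implies (7) and (8), and 2-stability implies (7)–(9). More precisely, suppose (7) holds. If (8) fails, then $\gamma(F_\varepsilon)/\varepsilon$ has a nonzero limit for some $G$. If (8) holds and (9) fails, the same is true of $\gamma(F_\varepsilon)/\varepsilon^2$.*

*Proof.* Identity (7) says that $\gamma(F_0)=0$, which either kind of stability implies on taking the limit $\varepsilon\downarrow0$.

Let $K$ be the convex cone of finite sums $g=\sum_i w_i\rho(x_i,\cdot)$ with $w_i>0$ and $\nabla g(\theta_0)=0$. By (c), the positive combinations of the vectors $\nabla_\theta\rho(x,\theta_0)$ fill $\mathbb R^l$. Up to a constant, an element of $N$ is a difference of two positive combinations having the same gradient at $\theta_0$. Add to both a positive combination with the opposite gradient. This shows that $N=K-K+\mathbb R$. Thus (8), which is linear in $g$, holds on $N$ if it holds on $K$. By polarization the same is true of (9).

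For $g\in K$, put $w=\sum_i w_i$ and $G=w^{-1}\sum_i w_i\delta_{x_i}$. Then
$$h_{F_\varepsilon}=(1-\varepsilon)(h+sg),\qquad s=\frac{\varepsilon}{(1-\varepsilon)w},$$
and for small $\varepsilon$ the minimizer is still $\theta_0$. At this point $\partial_v\ln\det\nabla^2h_{F_\varepsilon}$ equals
$$\begin{aligned}\operatorname{tr}\{(I+sg'')^{-1}(h''_v+sg''_v)\}={}&\operatorname{tr}h''_v+s\{\operatorname{tr}g''_v-\operatorname{tr}(g''h''_v)\}\\&-s^2\{\operatorname{tr}(g''g''_v)-\operatorname{tr}(g''g''h''_v)\}+O(s^3).\end{aligned}$$
Substitution in (4) proves the assertions. ∎

**Proof of Theorem 1:** Polarize (9). If $f,k\in N$ and $f''=0$, we obtain $\operatorname{tr}(k''f''_v)=0$. In the original coordinates, at every $\theta\in\Theta$, this has the following consequence:

$$f,k\in V,\quad \nabla f=\nabla k=0,\quad\nabla^2f=0,\quad\nabla^2k=\nabla^2\partial_vf\quad\Longrightarrow\quad\nabla^2k=0,\tag{10}$$

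where all derivatives are taken at $\theta$. Indeed, in the normalized coordinates the symmetric matrix $k''$ satisfies $\operatorname{tr}(k''k'')=0$.

Define the linear map $J_\theta g=(\nabla g(\theta),\nabla^2g(\theta))$ on $V$. Its rank is at most $l(l+3)/2$ and is lower semicontinuous in $\theta$. Hence the rank is locally constant on a dense open set $\Theta^*$.

On a small ball in $\Theta^*$, choose $\phi_1,\dots,\phi_r\in V$ such that the $J_\theta\phi_j$ form a basis of the range of $J_\theta$ at every point. For $g\in V$ write
$$J_\theta g=\sum_ja_j(\theta)J_\theta\phi_j.\tag{11}$$
The coefficients $a_j$ are $C^1$. Fix $\theta$ and $v$, and define two elements of $V$ with constant coefficients:
$$f=g-\sum_ja_j(\theta)\phi_j,\qquad k=\sum_j\partial_va_j(\theta)\,\phi_j.$$
Then $J_\theta f=0$. Differentiating (11) in the direction $v$ gives
$$\nabla k(\theta)=\nabla^2f(\theta)v=0,\qquad\nabla^2k(\theta)=\nabla^2\partial_vf(\theta).$$
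By (10), $J_\theta k=0$, so $\partial_va_j(\theta)=0$ for all $j$. The coefficients in (11) are therefore constant on the ball.

It follows that $\ker J_\theta$ is locally constant, and hence constant on each component $U$ of $\Theta^*$. An element of this kernel has zero gradient throughout $U$. So, modulo constants, the restrictions of $V$ to $U$ form a space of dimension $r\le l(l+3)/2$. This is (5). In the analytic case the representation extends to $\Theta$ by the identity theorem.

For a location loss, regard $V$ as a space of functions on $\mathbb R^l$. It is translation invariant. Hence the rank of $J_\theta$ is constant, and (10) passes from $\theta_0$ to every point. The preceding argument applies with $U=\mathbb R^l$.

The space $V$ is now finite-dimensional, so it contains the limits of its difference quotients. The commuting operators $\partial_1,\dots,\partial_l$ therefore act on $V$. Decomposing its complexification into joint generalized eigenspaces shows that $V$ consists of exponential polynomials. ∎

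The location part of this proof used only (9). We record what it gives.

**Lemma 3.** *For a location loss satisfying (9), the space $V$ is finite-dimensional, consists of exponential polynomials, and is closed under differentiation. It contains $h$, extended analytically to $\mathbb R^l$. An element of $V$ whose gradient and Hessian vanish at one point is constant.*

Here $h\in V$ because $h$ is an average of elements of a finite-dimensional space.

**Proof of Corollary 1:** (i) A bounded exponential polynomial is a trigonometric polynomial. Applying this to $\nabla\eta$, we get
$$\eta(t)=c+\lambda_0^Tt+\sum_{j=1}^ma_j\cos(\lambda_j^Tt+c_j),$$
where $a_j\ne0$ and the vectors $\pm\lambda_1,\dots,\pm\lambda_m$ are distinct and nonzero.

Since $V$ is closed under differentiation, it contains the components of $\eta$ at the separate frequencies. It therefore contains $\lambda_0^Tt$ and every $\sin\lambda_j^Tt$. These functions have zero Hessian at the origin. By Lemma 3, a linear relation among their gradients $\lambda_0,\dots,\lambda_m$ is a linear relation among the functions. Hence $\lambda_1,\dots,\lambda_m$ are independent, and $\lambda_0$ lies in their span only if $\lambda_0=0$.

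The equation $\nabla h(\theta_0)=0$ puts $\lambda_0$ in that span. Positive definiteness of $H_{F_0}$ gives $m=l$.

(ii) Since $\eta'\not\equiv0$ and $z$ is arbitrary, (c) holds. Fix $y$ and $z\ne0$, and put $u=z^T(\theta-\theta_0)$. The function
$$g=\eta(y+2u)-\eta(y-2u)-2\eta(y+u)+2\eta(y-u)$$
belongs to $N$. It has $g''=0$ and $g''_v=12\eta'''(y)(z^Tv)zz^T$. By (8), $\eta'''(y)=0$. ∎

**Proof of Theorem 2:** Take $\theta_0=0$. Then $h$ is even near the origin, so $h''_v=0$ and (7) holds. By Lemma 2 it is enough to prove the following four implications.

*Step 1: (8) implies (H).* Identity (8) says that $\nabla\Delta g(0)=0$ whenever $g\in V$ and $\nabla g(0)=0$. So there is a matrix $R$ with $\nabla\Delta g(0)=R\nabla g(0)$ for all $g\in V$. Taking translates of $\eta$, we obtain
$$\Delta\nabla\eta=R\nabla\eta\quad\text{on }\mathbb R^l.\tag{12}$$
By integration, $h$ satisfies the same system near $0$. Both functions are smooth by elliptic regularity. Differentiating the system for $h$ at $0$ gives $R=\nabla^2\Delta h(0)$, so $R$ is symmetric.

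Let $E_j$ be the eigenspaces of $R$, with distinct eigenvalues $r_j$. For $u\in E_i$ and $v\in E_j$, (12) gives
$$r_i\,\partial_u\partial_v\eta=\Delta\partial_u\partial_v\eta=r_j\,\partial_u\partial_v\eta.$$
Hence $\partial_u\partial_v\eta=0$ for $i\ne j$, and $\eta=\sum_j\eta_j$. Now (12) says that each $\Delta\eta_j-r_j\eta_j$ is constant.

*Step 2: (H) implies $\gamma(F_\varepsilon)=O(\varepsilon^2)$.* Under (H), system (12) holds with $R$ equal to $r_j$ on $E_j$. It also holds for $h$ and $h_{F_\varepsilon}$, which are therefore smooth on $\Theta$. At the critical point $\theta_{F_\varepsilon}$ it shows that the matrix $C_v=\nabla^2\partial_vh_{F_\varepsilon}(\theta_{F_\varepsilon})$ has trace zero.

We have $\theta_{F_\varepsilon}=O(\varepsilon)$ and $H_{F_\varepsilon}-I=O(\varepsilon)$. Also $C_v=O(\varepsilon)$, because $h''_v=0$. Thus
$$\operatorname{tr}(H_{F_\varepsilon}^{-1}C_v)=\operatorname{tr}\{(H_{F_\varepsilon}^{-1}-I)C_v\}=O(\varepsilon^2).$$
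In particular the loss is 1-stable, so (H) is equivalent to (8).

*Step 3: (9) implies (C).* An odd function has zero value and zero Hessian at the origin. By Lemma 3, an odd element of $V$ is therefore determined by its gradient there. Since $\partial_vh$ is odd and has gradient $v$, the odd elements of $V$ are exactly the functions $\partial_vh$.

Let $Q=\nabla^4h(0)$, and let $Q_{uw}$ be the symmetric matrix $Q(u,w,\cdot,\cdot)$. The function $\partial_u\partial_w\partial_vh$ is odd, so
$$\partial_u\partial_w\partial_vh=\partial_{Q_{uw}v}\,h.\tag{13}$$
Differential operators with constant coefficients commute, so the matrices $Q_{uw}$ commute. Choose an orthonormal basis that diagonalizes all of them. Then $Q_{ijkm}=0$ for $k\ne m$. As $Q$ is totally symmetric, only the entries $q_i=Q_{iiii}$ can be nonzero.

By (13), for $i\ne j$ the operator $\partial_i\partial_j$ annihilates every odd element of $V$, and $\partial_i^3h=q_i\partial_ih$. Each $\partial_k\eta$ is odd, so $\partial_i\partial_j\eta$ is constant for $i\neq j$. Averaging over $F_0$ shows that this constant is $\partial_i\partial_jh(0)=0$.

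Hence both $\eta$ and $h$ are sums of functions of single coordinates. The odd function $\partial_i\eta$ depends only on $t_i$, so it is a multiple of $\partial_ih$. Thus the $i$th summand of $\eta$ is an even element of $\mathcal E_{q_i}$, which is (C).

*Step 4: (C) implies $\gamma\equiv0$.* For regular $F$ we have $h_F=\sum_jf_j(t_j)$ with $f_j\in\mathcal E_{q_j}$. All third derivatives of such a function vanish at a critical point, so $\gamma(F)=0$. ∎

**Proof of Theorem 3:** (i) Adjoin a unit to $\mathfrak m$. The map $\theta\mapsto w=e^\theta-1$ is a polynomial bijection of $\mathfrak m$. Its inverse $\ln(1+w)$ is a holomorphic polynomial. Its derivative is multiplication by $e^\theta$, which is unipotent, so it preserves Lebesgue measure.

By commutativity,
$$e^{\theta-x}-1=e^{-x}w+(e^{-x}-1),$$
which is an invertible complex-affine function of $w$. Hence
$$\sum_i\eta(\theta-X_i)=\|w-\hat w\|_*^2+\text{const}$$
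for some $\hat w\in\mathfrak m$ and some Hermitian norm $\|\cdot\|_*$. The unique mode is $\hat\theta_n=\ln(1+\hat w)$.

The posterior of $w$ is Gaussian and is invariant under the rotations $w-\hat w\mapsto e^{i\varphi}(w-\hat w)$. Every homogeneous holomorphic polynomial of positive degree in $w-\hat w$ therefore has posterior mean zero. Expanding $\ln(1+w)$ about $\hat w$, we obtain $T_n=\ln(1+\hat w)=\hat\theta_n$.

(ii) We have $\sum_i\eta(t-X_i)=\sum_jA_je^{t_j}$ with all $A_j>0$. Let $A$ be the geometric mean of the $A_j$, and put $s_j=\ln(A/A_j)$. Then $\sum_js_j=0$, and the criterion equals $A\sum_je^{t_j-s_j}$.

On the hyperplane this function is strictly convex and coercive. It is invariant under permutations of the coordinates of $t-s$. The only point of the hyperplane fixed by all these permutations is $t=s$. So both the mean and the mode equal $s$.

For the last assertion, note that in both cases $nh_F$ has the same form as the sample criterion. The mean of the density proportional to $e^{-nh_F}$ on the whole space is thus exactly $\theta_F$. Restricting to $\Theta$ changes it by an exponentially small amount. The proof of Lemma 1, with $h_n=h_F$ and constant priors, gives $\gamma(F)=0$. By (4), the same holds for every common prior. ∎

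**Proof of Theorem 4:** Clearly (ii) implies (i).

*(iii) implies (ii).* Each space in (iii) is finite-dimensional and translation invariant, so it contains $h_F$. The additive forms are covered by Step 4 above. Let
$$h_F=c+e^{t_2}f(t_1)+ae^{-2t_2},$$
and denote partial derivatives by subscripts. At $\theta_F$ we have $f'=0$ and $e^{t_2}f=2ae^{-2t_2}$. Hence, at that point,
$$(h_F)_{12}=(h_F)_{111}=(h_F)_{122}=0,\qquad(h_F)_{112}=(h_F)_{11},\qquad(h_F)_{222}=-(h_F)_{22}.$$
It follows that $\nabla\ln\det\nabla^2h_F(\theta_F)=0$.

*(i) implies (iii).* Take $\theta_0=0$ and $h''=I$. By (7), the cubic Taylor term of $h$ is harmonic. For $l=1$ this term vanishes, and (8) gives $\eta'''=q\eta'$ as in (12).

Let $l=2$, and subtract a constant so that $h(0)=0$. Put
$$N_0=\{g\in N:g(0)=0\},\qquad W=\{g'':g\in N_0\}.$$
By Lemma 3, the map $g\mapsto g''$ is an isomorphism of $N_0$ onto $W$, and
$$V=\mathbb R\oplus\operatorname{span}(\partial_1h,\partial_2h)\oplus N_0.$$
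We show that $V$, which contains $\eta$, either consists of quadratic polynomials or lies in one of the spaces (6). A quadratic polynomial has the first form in (6) after a rotation.

*Case $\dim W=1$.* Rotate the coordinates so that at the origin $h_{112}=-h_{222}=c$ and $h_{111}=h_{122}=0$. The second derivatives of $h$ belong to $V$. Comparing values and gradients at $0$ gives constants $p,s,r$ with
$$h_{11}=1+ch_2+ph,\qquad h_{12}=ch_1+sh,\qquad h_{22}=1-ch_2+rh.$$
The functions $1,h,h_1,h_2$ are linearly independent. The relations $\partial_2h_{11}=\partial_1h_{12}$ and $\partial_1h_{22}=\partial_2h_{12}$ therefore give $s=0$ and $p=r=2c^2$.

If $c=0$, then $h$ is quadratic. Otherwise the third equation gives
$$h=-\frac1{2c^2}+e^{ct_2}f(t_1)+e^{-2ct_2}a(t_1).$$
The second equation makes $a$ constant, and the first gives $f''=3c^2f$. After rescaling $t_2$, this is the second form in (6).

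For the other two cases we need an observation. Suppose $g\in N_0$ has $g''=\xi\xi^T$, where $\xi,\zeta$ is an orthonormal basis. Subtracting (9) from (8) gives $\zeta^Tg''_v\zeta=0$ for all $v$. So the Hessian of $\partial_\zeta g\in N_0$ annihilates $\zeta$, and equals $\alpha\xi\xi^T$ for some $\alpha$. Hence $\partial_\zeta g=\alpha g$, that is,
$$g(t)=e^{\alpha\zeta^Tt}f(\xi^Tt),\qquad f(0)=f'(0)=0,\quad f''(0)=1.\tag{14}$$

*Case $\dim W=2$.* Since $I\in W$, after a rotation $W$ consists of the diagonal matrices. By (14), $N_0$ is spanned by
$$g_1=e^{\alpha t_2}f_1(t_1),\qquad g_2=e^{\beta t_1}f_2(t_2),$$
and $h=g_1+g_2$. Harmonicity of the cubic term gives $f_1'''(0)=-\beta$ and $f_2'''(0)=-\alpha$. The function
$$k=\partial_1^2g_1+\beta\,\partial_1g_1-\alpha\,\partial_2g_2-1$$
then belongs to $N_0$, and $\partial_1\partial_2k(0)=-\alpha\beta$. So $\alpha\beta=0$, and we may assume $\beta=0$.

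Writing $k=qg_1+rg_2$, we get
$$e^{\alpha t_2}(f_1''-qf_1)=1+\alpha f_2'+rf_2.$$
Setting $t_2=0$ gives $f_1''-qf_1=1$, so $f_1\in\mathcal E_q$. If $\alpha=0$, the same argument applies to $f_2$, and we have the first form in (6).

If $\alpha\ne0$, then $\alpha f_2'+rf_2=e^{\alpha t_2}-1$. Differentiating twice at $0$ gives $r=2\alpha^2$. Thus $f_2$ is a combination of $1$, $e^{\alpha t_2}$ and $e^{-2\alpha t_2}$. After rescaling $t_2$, we have the second form in (6).

*Case $\dim W=3$.* For every $\xi\in\mathbb R^2$ there is a unique $g_\xi\in N_0$ with Hessian $\xi\xi^T$. Its Taylor term of degree $j$ is a polynomial in $(\xi,t)$, homogeneous and quadratic in $\xi$. By (14) it is divisible by $(\xi^Tt)^2$ for each $\xi\neq0$. It therefore equals $(\xi^Tt)^2\omega_j(t)$, with $\omega_j$ homogeneous of degree $j-2$ and independent of $\xi$.

The cubic term of $h$ is then $|t|^2\omega_3(t)$, which is harmonic only if $\omega_3=0$. So $\alpha=0$ in (14) for every $\xi$, and $g_\xi$ depends only on $\xi^Tt$. Each $\omega_j$ is thus a function of $\xi^Tt$ for every $\xi\ne0$, which forces $\omega_j=0$ for $j\ge3$. Since its elements are analytic, $V$ consists of quadratic polynomials. ∎
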